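\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Simpler Fully Polynomial Time Approximation Scheme for Packing While Traveling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the packing while traveling (PWT) problem, a vehicle on a fixed route collects profitable items whose weight slows it down. Neumann, Polyakovskiy, Skutella, Stougie and Wu gave a fully polynomial time approximation scheme (FPTAS) for maximising the gain over the empty trip. It takes $O(m^3/\epsilon)$ arithmetic operations for $m$ items and $O(m)$ cities. We give a simpler proof that such a scheme exists, consisting of one induction and one counting argument. The proof applies Sahni's separation technique to their recurrence, and it needs neither an advance estimate of the optimum nor any rounding. The resulting algorithm takes only $O(m^2/\epsilon)$ operations. The travel time per unit distance may be any convex function of the load, with each evaluation counted as one operation.
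\end{abstract}

\section{Introduction}

Many optimisation problems in logistics couple a routing decision with a packing decision. The traveling thief problem (TTP)~\cite{BMB} is a standard model of this coupling: collected items bring profit, but they slow down a vehicle that is rented by the unit of time. Approximation algorithms have recently been obtained for its routing component and for a bicriteria version of the whole problem~\cite{ELNNR,ELRS}.

Fixing the route leaves the packing while traveling problem (PWT) of Polyakovskiy and Neumann~\cite{PN}, who proved it $\mathcal{NP}$-hard and developed mixed integer programming approaches. Neumann, Polyakovskiy, Skutella, Stougie and Wu~\cite{NPSSW} showed that even deciding whether the objective can be non-negative is $\mathcal{NP}$-complete. They therefore measure a solution by its gain over the empty trip. Their main result~\cite[Theorem~3]{NPSSW} is a fully polynomial time approximation scheme (FPTAS) for this gain. Its running time is $O(m^3/\epsilon)$ for $m$ items and $O(m)$ cities, and it applies whenever the travel time per unit distance is increasing and convex in the load.

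Their proof, the only one we are aware of, first establishes an exact dynamic program indexed by weight and prunes it by dominance. It then sets aside instances of optimum zero and compares an optimal solution with its individual items, to show that the best single item gains at least $OPT/m$. This estimate fixes a grid to which gains are rounded. Finally, the grid points and the accumulated error are bounded.

We show that the estimate can be dispensed with, together with the grid and the special case. Every partial packing, charged for the whole route, is already a feasible solution. So the best gain $V$ in the current round of the dynamic program is at most $OPT$, and we can afford to lose $\epsilon V/m$ in that round. The same number $V$ bounds all gains in the round, so $O(m/\epsilon)$ packings suffice. One induction then takes the place of the separate arguments for the exact table, for dominance and for the error. In the same setting as~\cite{NPSSW}, the running time drops to $O(m^2/\epsilon)$.

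The tools are known ones. The recurrence is from~\cite{NPSSW}, and dynamic programming over lists goes back to Nemhauser and Ullmann~\cite{NU}. Thinning a list at a scale set by its current best value is due to Sahni~\cite{Sahni}, and the rule used below is his separation technique. The closest use of this idea that we know is the $O(m^2/\epsilon)$ scheme of Erel and Ghosh~\cite{EG} for half-products in $m$ variables, a problem introduced by Badics and Boros~\cite{BB}. There, the marginal gain of an item is an affine function of the weight chosen before it. Our contribution is to observe that this technique applies to PWT and makes the central estimate of~\cite{NPSSW} unnecessary. No result from these papers is assumed in the proofs.

Section~2 fixes the notation and Section~3 contains the induction. Section~4 completes the proof and also recovers the guarantee for the original algorithm of~\cite{NPSSW}. Section~5 concludes.

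\section{Problem Statement}

A vehicle of capacity $W>0$ visits the cities $1,\dots,n+1$ in this order, and the leg from city $i$ to city $i+1$ has length $d_i\ge 0$. There are $m$ items, numbered along the route. Item $k$ lies in city $c_k$, where $1\le c_1\le\dots\le c_m\le n$, and has a positive integer profit $p_k$ and a positive integer weight $w_k$. We write $p(S)$ and $w(S)$ for the total profit and weight of a set $S$ of items, and call $S$ \emph{feasible} if $w(S)\le W$. The unconstrained problem is the case in which all items fit together.

With load $w\in[0,W]$, the vehicle needs time
$$
t(w)=\frac{1}{v_{\max}-\nu w},\qquad \nu=\frac{v_{\max}-v_{\min}}{W},
$$
per unit distance, where $0<v_{\min}\le v_{\max}$. This function is convex, and in the proofs $t$ may be any convex function on $[0,W]$. For a renting rate $R>0$, the \emph{benefit} of a feasible set is
$$
B(S)=p(S)-R\sum_{i=1}^n d_i\, t\bigl(w(\{k\in S: c_k\le i\})\bigr),
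$$
and its \emph{gain} is $B'(S)=B(S)-B(\emptyset)$. Let $OPT$ be the largest gain of a feasible set. Gains can be negative, but $OPT\ge B'(\emptyset)=0$.

An FPTAS for $B'$ finds, for any $0<\epsilon\le 1$, a feasible set of gain at least $(1-\epsilon)OPT$ in time polynomial in the input size and $1/\epsilon$. As in~\cite{NPSSW}, we assume $n=O(m)$ and charge constant time for an arithmetic operation or an evaluation of $t$. Without the assumption on $n$, a term $O(n)$ has to be added to the running times.

\section{Dynamic Programming}

Let $D_k=d_{c_k}+\dots+d_n$ be the distance over which item $k$ would be carried. Suppose that $S\subseteq\{1,\dots,k-1\}$ and that $S\cup\{k\}$ is feasible. All of $S$ is on board when the vehicle leaves city $c_k$. Adding item $k$ thus raises the load from $w(S)$ to $w(S)+w_k$ over the final distance $D_k$ and changes nothing earlier. Hence
\begin{equation}\label{eq:step}
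B'(S\cup\{k\})=B'(S)+g_k(w(S)),
\end{equation}
where
$$
g_k(w)=p_k-RD_k\bigl(t(w+w_k)-t(w)\bigr).
$$
The increments of a convex function are non-decreasing, so \emph{$g_k$ is non-increasing} on $[0,W-w_k]$.

The dynamic program starts with the list $\mathcal L_0=(\emptyset)$ and runs for $m$ rounds. The \emph{candidates} of round $k$ are the sets $A\in\mathcal L_{k-1}$ and those of their extensions $A\cup\{k\}$ that are feasible. Some of the candidates are kept, and they form $\mathcal L_k$. For $\delta\ge0$, we say that $A$ \emph{$\delta$-covers} $S$ if
$$
w(A)\le w(S)\quad\text{and}\quad B'(A)\ge B'(S)-\delta .
$$

\begin{theorem}\label{thm:cover}
Let $t$ be convex, and suppose that in every round each candidate is $\delta$-covered by a kept set. Then for $0\le k\le m$, each feasible $S\subseteq\{1,\dots,k\}$ is $k\delta$-covered by a set in $\mathcal L_k$. In particular, $\mathcal L_m$ contains a set of gain at least $OPT-m\delta$.
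\end{theorem}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. For $k\ge1$, choose $A\in\mathcal L_{k-1}$ that $(k-1)\delta$-covers $S^-=S\setminus\{k\}$. If $k\notin S$, then the candidate $A$ $(k-1)\delta$-covers $S$. If $k\in S$, then $A\cup\{k\}$ is no heavier than $S$ and is therefore a candidate. By~\eqref{eq:step} and because $g_k$ is non-increasing,
\begin{align*}
B'(A\cup\{k\})&=B'(A)+g_k(w(A))\\
&\ge B'(S^-)-(k-1)\delta+g_k(w(S^-))=B'(S)-(k-1)\delta .
\end{align*}
In both cases some candidate $(k-1)\delta$-covers $S$. A kept set that $\delta$-covers this candidate then $k\delta$-covers $S$.
\end{proof}

\section{Approximation Algorithms}

It remains to decide which candidates to keep.

\subsection{FPTAS without an estimate of the optimum}

Algorithm~\ref{alg:fptas} goes through the candidates from light to heavy and keeps those that bring a noticeable improvement.

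\begin{algorithm}[ht]
\begin{itemize}
\item Set $\mathcal L_0=(\emptyset)$.
\item For $k=1,\dots,m$:
\begin{itemize}
\item List the candidates of round $k$ by non-decreasing weight, breaking ties arbitrarily. Let $V_k$ be their largest gain.
\item Scan this list. Keep its first set, $\emptyset$. Keep a later set exactly if its gain exceeds that of the most recently kept set by more than $\epsilon V_k/m$. The kept sets form $\mathcal L_k$.
\end{itemize}
\item Return the last set of $\mathcal L_m$.
\end{itemize}
\caption{FPTAS for the gain $B'$}
\label{alg:fptas}
\end{algorithm}

Since weights are positive, $\emptyset$ is indeed the first candidate in every round. Since all candidates are feasible, it follows that
$$
0\le V_k\le OPT .
$$

A discarded candidate is $(\epsilon V_k/m)$-covered by the set most recently kept before it, and a kept candidate covers itself. So Theorem~\ref{thm:cover} applies with $\delta=\epsilon\,OPT/m$. Gains increase along $\mathcal L_m$, and hence its last set has gain at least $(1-\epsilon)OPT$.

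If round $k$ keeps $s\ge1$ sets after $\emptyset$, then the last of them has gain greater than $s\epsilon V_k/m$ and at most $V_k$. As $V_k\ge 0$, this forces $s<m/\epsilon$. Every list therefore has length $O(m/\epsilon)$.

We compute all $D_k$ beforehand in time $O(n+m)$. A non-empty set is stored as its weight, its gain, its last item and a pointer to the set it extends, so by~\eqref{eq:step} an extension takes constant time. Both $\mathcal L_{k-1}$ and the list of its feasible extensions are sorted by weight, and one merge orders the candidates. A round thus takes time $O(m/\epsilon)$, and the returned set is read off the pointers in time $O(m)$. This proves the main result.

\begin{theorem}\label{thm:fptas}
Let $t$ be convex. For every $0<\epsilon\le1$, Algorithm~\ref{alg:fptas} returns a feasible set $S$ with $B'(S)\ge(1-\epsilon)OPT$ in time $O(m^2/\epsilon)$.
\end{theorem}

Each stored gain is a sum of at most $m$ values $g_k(w)$ at integers $w\le W$. For rational input and the function $t$ of PWT, all numbers therefore have polynomial length, and Algorithm~\ref{alg:fptas} is an FPTAS in the bit model as well. The same holds for every convex $t$ whose values at integer loads are rational and computable in polynomial time.

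\subsection{FPTAS with a fixed grid}

Theorem~\ref{thm:fptas} already provides a scheme with the guarantee of~\cite[Theorem~3]{NPSSW} and a better running time. For completeness, we show that Theorem~\ref{thm:cover} also yields the guarantee for the particular algorithm given there.

Let $L\ge0$ be the largest gain of a feasible set with at most one item, and let $r=\epsilon L/m$. That algorithm returns $\emptyset$ if $L=0$. Otherwise it runs the dynamic program with the following rule, which is stated in the text preceding~\cite[Theorem~3]{NPSSW}. For each weight, only one candidate of largest gain is considered. It is discarded if a lighter kept set has a value of $\lfloor B'/r\rfloor$ that is at least as large. At the end, the best set in $\mathcal L_m$ is returned.

\begin{corollary}
For convex $t$ and $0<\epsilon\le1$, this algorithm returns a feasible set of gain at least $(1-\epsilon)OPT$ in time $O(m^3/\epsilon)$.
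\end{corollary}

\begin{proof}
By~\eqref{eq:step}, a feasible extension by item $k$ raises the gain by at most $g_k(0)=B'(\{k\})\le L$. Hence $OPT\le mL$, which settles the case $L=0$. For $L>0$, every candidate is $r$-covered by a kept set, and $mr=\epsilon L\le\epsilon\,OPT$. So Theorem~\ref{thm:cover} gives the bound on the gain. Along each list, the integers $\lfloor B'/r\rfloor$ start at $0$, increase strictly and are at most $mL/r=m^2/\epsilon$. Merging and scanning as above therefore takes time $O(m^2/\epsilon)$ per round.
\end{proof}

\section{Conclusion}

The FPTAS for the gain in PWT rests on two facts. A partial packing is itself a solution, so the dynamic program supplies its own scale for the permitted error. By convexity, an item is worth at least as much to a lighter vehicle, so an error made in one round does not grow in later rounds. Using only these facts shortens the proof and saves a factor of $m$ in the bound on the running time. The argument applies unchanged to any knapsack problem in which the items come in a fixed order and the marginal gain of each item is a non-increasing, efficiently computable function of the weight packed before it.

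\end{document}
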